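# Learning the Mirrlees Income Tax: Minimax Regret, Fundamental Barriers, and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a government that repeatedly posts a nonlinear income tax and observes only the income that a random worker chooses. Abilities, preferences and utilities are hidden. Existing regret guarantees for income taxation cover workers who decide whether to work, but not the model of Mirrlees, in which they decide how much to earn. We determine the minimax regret of the quasi-linear Mirrlees model up to logarithmic factors. For unrestricted preferences it is $T^{1-o(1)}$. Under the classical single-crossing condition it is $\tilde\Theta(T^{2/3})$ for all nontrivial redistributive welfare weights, which is the known rate for learning a single tax rate. Our algorithm runs in polynomial time and competes with every schedule. It needs no parametric form, convexity, or density of abilities. It builds on the notion of a *consistent* opponent from policy regret in Markov games. Workers are not consistent, but the learner can cheaply steer toward schedules on which they behave as if they were.

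## 1 Introduction

The model of Mirrlees (1971) is the standard framework for income taxation (Diamond, 1998; Saez, 2001), and the same mathematics governs nonlinear pricing (Mussa and Rosen, 1978; Wilson, 1993). A government commits to a schedule, and workers of hidden ability respond by choosing their earnings. The optimal schedule depends on preferences that the government does not know. This has prompted attempts to learn it by reinforcement learning (Zheng et al., 2020).

Theory covers only part of this problem. Cesa-Bianchi, Colomboni and Kasy (2025) show that learning one tax rate from binary choices has regret $\tilde\Theta(T^{2/3})$. They extend their algorithm to income taxation when each worker has a fixed wage and decides whether to participate. That leaves open the Mirrlees model itself. There the government does not know which part of the schedule a worker will use, and a change at one income can move workers at distant incomes. To our knowledge, no regret bound $O(T^{1-c})$ with $c>0$ was known for unknown, nonparametric preferences.

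Our starting point is an idea of Nguyen-Tang and Arora (2024). They call an opponent in a Markov game *consistent* if its response at each state and step depends only on the learner's policy there. The responses to exponentially many policies can then be assembled from a few local laws, which are explored layer by layer and combined optimistically. We treat income intervals as steps and the population as the opponent.

**Fundamental barriers.** Without an ordering of the workers, no regret exponent below one is possible (Theorem 1). With single crossing, the regret is still $\Omega(T^{2/3})$, although the learner may use arbitrary schedules to screen the workers (Theorem 2).

**Efficient algorithms.** We give a polynomial-time algorithm with regret $O(T^{2/3}\log^4T)$ under single crossing (Theorem 3). Two facts make the transfer from Markov games possible.

- **Consistency can be induced.** Responses are local on an unknown set of schedules. A multiplicative price adjustment reaches this set at a welfare cost proportional to its initial error.
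- **Near-optimality implies regularity.** Utility must be inferred from demand, which is hard near gaps in the ability distribution. The gaps that spoil the estimate for a schedule also prove that the schedule is suboptimal.

| Setting | Regret |
|---|---|
| One tax rate, binary choice (Cesa-Bianchi et al., 2025) | $\tilde\Theta(T^{2/3})$ |
| All schedules, unrestricted preferences | at least $Te^{-O(\sqrt{\log T})}$ |
| All schedules, single crossing, nonzero welfare weights | $\Omega(T^{2/3})$ |
| All schedules, single crossing | $O(T^{2/3}\log^4T)$ |

*Table 1: The last three rows are proved in this paper.*

## 2 Related work

**Learning taxes, menus and contracts.** The closest work is Cesa-Bianchi et al. (2025). Their upper bounds allow adversarial arrivals, whereas ours assumes independent arrivals. For menus with bandit feedback, the general bounds of Balcan and Beyhaghi (2023) deteriorate with the length of the menu. For contracts, the regret exponent tends to one with the number of outcomes (Zhu et al., 2023; Ai et al., 2026). Dai et al. (2026) use small menus to improve on the posted-price rate of Kleinberg and Leighton (2003) when utility has a known linear form. Here utility is an unknown function of two variables.

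**Learning from a follower's responses.** Roth et al. (2016, 2017) choose a target response and search for prices that induce it. We share this two-level design. Their analysis uses strongly concave valuations and an objective that is concave in the response, and we have neither. From Nguyen-Tang and Arora (2024) we take consistency, layerwise exploration, and optimistic evaluation from local estimates.

**Classical tools.** Pricing each increment separately is the demand-profile method (Goldman et al., 1984; Wilson, 1993). Our search combines the Prod update (Cesa-Bianchi et al., 2007), signed weights (Kivinen and Warmuth, 1997), and restarts under a growth condition (Roulet and d'Aspremont, 2017). Our demand estimator is the inverse of isotonic regression (Groeneboom and Wellner, 1992).

## 3 Problem setup

**Workers.** A worker has a rank $q$, uniform on $[0,1]$, with smaller ranks more able. Earning $z\in[0,1]$ costs her $c(q,z)$. Her surplus is
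$$v(q,z)=z-c(q,z)=\int_0^z\phi(q,z')\,dz',\qquad |\phi|\le1 .$$
Thus the marginal disutility of earning lies in $[0,2]$. The measurable function $\phi$ is unknown.

**Schedules and welfare.** A schedule is a lower semicontinuous map $X:[0,1]\to\mathbb R\cup\{\infty\}$ with $X(0)=0$. A *menu* is a schedule that is finite at finitely many points. Infinity is only a shorthand, since any tax above one deters everyone.

Worker $q$ chooses the largest maximizer $z_X(q)$ of $v(q,\cdot)-X$, and her utility $u_X(q)\ge0$ is the maximum. For known weights $\omega$, welfare is revenue plus weighted utility:
$$W(X)=\int_0^1\big[X(z_X(q))+\omega(q)u_X(q)\big]dq=\int_0^1\big[v(q,z_X(q))-(1-\omega(q))u_X(q)\big]dq. \tag{1}$$

**Assumption 3.1 (Redistributive weights).** The function $\omega\ge0$ is bounded and nondecreasing, satisfies $\int_0^1\omega\le1$, and is not almost everywhere equal to one.

If $\int_0^1\omega=1$, then (1) is weighted utility after revenue is rebated as a lump sum. In the excluded case $\omega\equiv1$, zero tax is optimal.

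Put $\Omega(q)=\int_0^q\omega$ and $g(q)=q-\Omega(q)$. The function $g$ is Lipschitz, concave, nonnegative and not identically zero. Hence
$$g(q)\ge 2g(1/2)\min\{q,1-q\},\qquad g(1/2)>0. \tag{2}$$

**Regret.** In round $t$ the learner posts $X_t$, a fresh rank $q_t$ is drawn, and the learner observes only $z_{X_t}(q_t)$. With $W^*=\sup_XW(X)$, define
$$R(T)=TW^*-\mathbb E\sum_{t=1}^TW(X_t).$$
Each competing schedule is evaluated under the response it would have caused. So $R(T)$ is policy regret against a stationary opponent with memory one.

**Example 3.1 (Nonlinear pricing).** For $\omega\equiv0$, read $z$ as quantity and $X$ as a tariff. This is monopoly screening with unknown utility functions. It is also the Rawlsian problem of maximizing the lump-sum grant.

**Additional notation.** For an interval $I$, let $V(q,I)=\int_I\phi(q,z)dz$. For $q\le0$ we set $V(q,I)=|I|$ and $\omega(q)=g(q)=0$. Let $\Psi(q,I)=\int_0^q\omega(q')V(q',I)dq'$. Positive constants $c$ and $C$, and those hidden in asymptotic notation, depend only on $\omega$. We take $T$ larger than such a constant.

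## 4 Fundamental barriers for learning a tax schedule

We first show that bounded marginal disutility is not enough.

**Theorem 1.** *Let $\omega$ be a constant in $[0,1)$. For every learner there is a population with $R(T)\ge Te^{-C\sqrt{\log T}}$.*

The proof, in Appendix A.1, hides a set of incomes that should be taxed lightly. Workers substitute among unrelated incomes, and their choices reveal almost nothing about the hidden set. The Mirrlees model excludes such populations through the following condition, which we assume from now on.

**Assumption 4.1 (Single crossing).** For each $z$, the map $q\mapsto\phi(q,z)$ is nonincreasing.

This allows atoms and gaps in the ability distribution, as well as nonconvex costs. It implies that $z_X$ is nonincreasing: if a worker weakly prefers the higher of two incomes, so does every abler worker.

**Theorem 2.** *Suppose $\omega$ is not almost everywhere zero. For every learner there is a single-crossing population with $R(T)\ge cT^{2/3}$.*

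As in Cesa-Bianchi et al. (2025), the learner must compare two good policies by probing a bad region between them. Their bound does not apply directly, because a nonlinear schedule can separate types at very little cost. The construction in Appendix A.2 makes every informative schedule expensive.

## 5 An efficient algorithm for learning a tax schedule

Let $B_1,\dots,B_k$ be consecutive intervals starting at zero. A *price vector* $x\in\mathbb R^k$ defines the menu that charges $x_1+\dots+x_h$ at the right end of $B_h$. Let $Y_h$ indicate that the worker earns at least this income.

A consistent opponent would make the law of $Y_h$ depend on $x_h$ alone. Workers violate this. A large $x_1$ keeps them from crossing $B_2$, and a very negative $x_2$ pulls them across $B_1$. However, consider the *local demand*
$$D_I(p)=\Pr[V(q,I)\ge p].$$
If $D_{B_h}(x_h)$ is nonincreasing in $h$, each worker crosses exactly the intervals that are individually worth their price (see Lemma B.2). We therefore plan in terms of ranks, where this ordering is visible, and search for the corresponding prices.

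**Definition 1 (Ladders and plans).** A *ladder* $\pi=(I_h,Q_h)_{h\le k}$ consists of $k\ge0$ consecutive intervals in $[0,1]$, starting at zero, and ranks $1\ge Q_1\ge\dots\ge Q_k$. Its allocation, value and gap are
$$z_\pi(q)=\sum_h|I_h|\mathbf 1\{q\le Q_h\},\qquad w(\pi)=\sum_h\big[g(Q_h)V(Q_h,I_h)+\Psi(Q_h,I_h)\big],\qquad \operatorname{gap}(\pi)=W^*-w(\pi).$$
Fix $\epsilon=2^{-L}$, with $L$ an integer, such that $T^{-1/3}\log T\le\epsilon<2T^{-1/3}\log T$. A *plan* is a ladder with dyadic intervals and distinct ranks in $\epsilon\mathbb Z\cap(0,1]$. Throughout, dyadic intervals lie in $[0,1]$ and have length at least $\epsilon$.

### 5.1 Steering toward consistent responses

**Algorithm.** SEARCH receives consecutive blocks $B_1,\dots,B_k$ starting at zero, with $k\le1/\epsilon$. It also receives a tolerance $\delta\in[\epsilon/4,1]$, starting prices $|y_h|\le|B_h|$, and rank windows $[l_h,m_h]\subset(0,1]$ with $m_{h+1}+2\delta\le l_h$.

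> **Algorithm 1: SEARCH**
>
> Set $\kappa=\delta/(16L)$, $\eta=\kappa/16$, $\beta=\epsilon^8$ and $n=\lceil4\log(2/\beta)/(\kappa\eta)\rceil$.
>
> For phases $s=1,\dots,8L$:
> 1. Set $\lambda=(2s-1)\kappa$ and $\nu_h^+=\nu_h^-=\beta$ for all $h$.
> 2. For $n$ rounds, post $x=y+\nu^+-\nu^-$, observe $Y$, and update
> $$\nu_h^+\leftarrow\nu_h^+\big(1+\eta(Y_h-m_h-\lambda)\big),\qquad \nu_h^-\leftarrow\nu_h^-\big(1+\eta(l_h-\lambda-Y_h)\big).$$
> 3. Replace $y$ by the average of these $n$ vectors, clipping coordinate $h$ to $[-|B_h|,|B_h|]$.
>
> Return $y$.

**Theoretical guarantee.** Distances between price vectors are measured in $\ell_1$. For $0\le\lambda\le\delta$, define the box
$$\mathcal B_\lambda=\{p:\ V(m_h+\lambda,B_h)\le p_h\le V(l_h-\lambda,B_h)\text{ for all }h\},$$
omitting any constraint whose rank lies outside $[0,1]$.

**Proposition 1.** *Let the starting vector $y$ have distance $\rho$ from $\mathcal B_0$. SEARCH lasts $\Theta(L^4/\delta^2)$ rounds, and its output has expected distance at most $4\epsilon^7$ from $\mathcal B_\delta$. Its expected average welfare is at least*
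$$\sum_h\big[g(l_h)y_h+\Psi(l_h,B_h)\big]-C\Big(\rho+\delta+\max_h(m_h-l_h)\Big).$$

The duration does not depend on the number of blocks.

### 5.2 Optimizing over all schedules

**Algorithm.** The learner estimates the two terms of $w(\pi)$ separately, using four components.

**Layerwise exploration.** For each dyadic $I=[z,z']$ and each $p\in\epsilon^2\mathbb Z\cap[-|I|,|I|)$, post one menu. If $z>0$, it has $X(z)=-2$ and $X(z')=p-2$. If $z=0$, it has $X(z')=p$. The worker chooses $z'$ exactly when $V(q,I)\ge p$.

Let $\hat D_I$ equal the indicator of this choice on $[p,p+\epsilon^2)$, and define
$$\hat\Phi_I(q)=\min_{|p|\le|I|}\Big\{qp+\int_p^{|I|}\hat D_I\Big\}.$$
An interval $Z$ with endpoints in $\epsilon\mathbb Z$ is the union of at most $2L$ maximal dyadic pieces. Let $\hat V(q,Z)$ be the sum of the derivatives $\hat\Phi_I'(q)$ over these pieces.

**Stored prices.** Let $\Delta_j=2^j\epsilon$ and $a_j(Q)=\Delta_j\lfloor Q/\Delta_j\rfloor-\Delta_j$. For a rank $Q$ of a plan,
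$$a_0=Q-\epsilon,\qquad Q-2\Delta_j<a_j\le Q-\Delta_j,\qquad a_j-a_{j+1}\in\{\Delta_j,2\Delta_j\},\qquad a_L\le0. \tag{3}$$
The value $a_j$ determines $a_{j+1}$, and each $a_{j+1}$ arises from at most two values of $a_j$.

A *node* $(I,j,a)$ has window $[a,a+\Delta_j/2]$. A price is *correct* for it if it lies in $[V(a+\Delta_j/2,I),V(a,I)]$. Initially, only the nodes with $a\le0$ are stored, each with the correct price $|I|$. Let $P_j(I,Q)$ be the price of the stored node $(I,j',a_{j'}(Q))$ with the least $j'\ge j$. Falling back on a coarser node is optimistic, because its window contains abler workers.

**Index of a plan.** A *cell* is a pair $(j,a)$ with $1\le j<L$ and $a\in\Delta_j\mathbb Z\cap(0,1)$. Its rank range is $J=[a_{j+1},a_j]$, where $a_j=a$. Given a plan, its income range $Z$ is the union of the $I_h$ with $a_j(Q_h)=a$. This is an interval or empty.

Call the cell *wide* if $\epsilon g(a)\le\Delta_j^2$, and *narrow* otherwise. Set
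$$\hat S_{j,a}=\begin{cases}\int_J\omega(q)\hat V(q,Z)\,dq&\text{if wide},\\[2pt] \big(\int_J\omega\big)\sum_{I_h\subseteq Z}P_0(I_h,Q_h)&\text{if narrow},\end{cases}\qquad \operatorname{Ind}(\pi)=\sum_hg(Q_h)P_0(I_h,Q_h)+\sum_{j,a}\hat S_{j,a}.$$

**Runs.** For $0\le j<L$ and $0\le i<32\cdot2^j$, write $\Delta=\Delta_j$ and $F=i\epsilon+32\Delta\mathbb Z$. Run $(j,i)$ of a plan calls SEARCH with $\delta=\Delta/4$ on the following blocks.

- Each $I_h$ with $Q_h\in F$ is a *single block* with starting price $P_j(I_h,Q_h)$. If the node $(I_h,j,a_j(Q_h))$ is stored, the block uses its window. Otherwise it uses only the midpoint of that window.
- For each $f\in F$, the intervals with $f<Q_h<f+32\Delta$, if any, form one *merged block* with window $[f,\min\{f+28\Delta,1\}]$. Its starting price is the sum of $P_0(I_h,Q_h)$ over members with $Q_h\le f+16\Delta$ and of $P_{j+3}(I_h,Q_h)$ over the other members.

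Blocks whose windows have left end at most zero are discarded.

> **Algorithm 2: Optimistic Tax Search**
> 1. Perform layerwise exploration.
> 2. While a whole epoch fits in the remaining rounds:
>    - choose a plan maximizing $\operatorname{Ind}$;
>    - perform all its runs $(j,i)$;
>    - then, for every single block whose node was not stored, store the price returned for it.
> 3. Post the menu $\{0\}$ in any remaining rounds.

**Theoretical guarantee.**

**Theorem 3.** *Under Assumptions 3.1 and 4.1, Algorithm 2 satisfies $R(T)\le CT^{2/3}\log^4T$. It uses polynomially many arithmetic operations and evaluations of $\Omega$.*

The proofs are in Appendix B. Together with Theorem 2, this shows that the minimax regret is $\tilde\Theta(T^{2/3})$ for every nonzero $\omega$ satisfying Assumption 3.1.

## 6 Discussion

Under single crossing, an entire income tax schedule can be learned at the same regret rate as one tax rate, up to logarithmic factors. The argument needs consistency only on a set of policies that contains near-optimal ones and that the learner can reach cheaply.

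Several questions remain. *First*, Theorem 3 covers pure revenue maximization, but Theorem 2 does not, and a smaller exponent may be possible there. *Second*, we assume quasi-linear utility, bounded marginal disutility and independent arrivals. *Third*, the algorithm changes its schedule every round, so it does not cover workers who adjust slowly. *Fourth*, it experiments with subsidies and discontinuous schedules, and we do not know the cost of forbidding them.

## References

- R. Ai, D. Simchi-Levi and H. Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.
- M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.
- N. Cesa-Bianchi, R. Colomboni and M. Kasy. Adaptive maximization of social welfare. *Econometrica*, 2025.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
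- S. Chawla, J. Hartline and R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.
- Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.
- P. Diamond. Optimal income taxation: An example with a U-shaped pattern of optimal marginal tax rates. *American Economic Review*, 1998.
- U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.
- M. B. Goldman, H. Leland and D. Sibley. Optimal nonuniform prices. *Review of Economic Studies*, 1984.
- P. Groeneboom and J. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.
- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
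- J. Mirrlees. An exploration in the theory of optimum income taxation. *Review of Economic Studies*, 1971.
- M. Mussa and S. Rosen. Monopoly and product quality. *Journal of Economic Theory*, 1978.
- T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: Policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.
- A. Roth, A. Slivkins, J. Ullman and Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. *EC*, 2017.
- A. Roth, J. Ullman and Z. S. Wu. Watch and learn: Optimizing from revealed preferences feedback. *STOC*, 2016.
- V. Roulet and A. d'Aspremont. Sharpness, restart and acceleration. *NeurIPS*, 2017.
- E. Saez. Using elasticities to derive optimal income tax rates. *Review of Economic Studies*, 2001.
- R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.
- S. Zheng et al. The AI Economist: Improving equality and productivity with AI-driven tax policies. arXiv:2004.13332, 2020.
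- B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao and M. Jordan. The sample complexity of online contract design. *EC*, 2023.

## Appendix A: Missing proofs for Section 4

### A.1 Proof of Theorem 1

We hide a random partition, in the spirit of the oracle lower bounds of Feige et al. (2011). Write $\omega\equiv\omega_0$, and put
$$d=\lceil\sqrt{10\log_2T}\rceil,\qquad H=2^d,\qquad \sigma=\frac1{2H},\qquad b=d2^{1-d}.$$
Define $\mu$ by $(1-\omega_0)\mu=b(1-\mu)$, so that $\mu\le1/2$ for large $T$. For $i\in[H]$, let $\Lambda_i(z)=(\sigma-|z-(2i-1)\sigma|)_+$.

With probability $\mu$, a worker is a *specialist* with surplus $\Lambda_i$ for a uniform $i$. Otherwise she is a *generalist* with a tuple $(i_1,\dots,i_d)$ and surplus $\frac12\max_k\Lambda_{i_k}$. In population $0$ the tuple is uniform. In population $s$, where $s\in\{\pm1\}^H$ has zero sum, it has probability $H^{-d}(1-\prod_ks_{i_k})$.

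Fix $X$. Let $z_i$ and $u_i$ be the choice and utility of a worker with surplus $\Lambda_i/2$, and put $y_i=\Lambda_i(z_i)/\sigma$. Order $[H]$ lexicographically by $(u_i,z_i,i)$. A generalist whose top index in this order is $i$ chooses $z_i$, with utility $u_i$ and surplus $\sigma y_i/2$.

**Welfare gap.** Specialist $i$ has surplus at most $\sigma$. Since she could choose $z_i$, her utility is at least $\sigma y_i/2$. By (1),
$$W_0(X)\le\mu\sigma+\frac{(1-\mu)\sigma}2\Big(\mathbb E_0\max_ky_{i_k}-\frac bH\sum_iy_i\Big).$$
Let $x_t$ be the fraction of indices with $y_i>t$. The parenthesis equals $\int_0^1[1-(1-x_t)^d-bx_t]dt$. The integrand is concave in $x_t$ and maximal at $1/2$. Thus
$$W_0(X)\le\bar W:=\mu\sigma+\tfrac{(1-\mu)\sigma}2(1-2^{-d}-b/2).$$

In population $s$, offer the peak of $\Lambda_i$ at tax $\sigma/2$ if $s_i=-1$, and at tax $\sigma$ otherwise. Every generalist has an index with $s_i=-1$. This menu therefore has welfare $\mu\sigma+\frac{(1-\mu)\sigma}2(1-b/2)\ge\bar W+4^{-d}/8$.

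**Indistinguishability.** Let $\tau_s(X)$ be the total variation distance between the laws of the top index in populations $s$ and $0$. For $R\subseteq[H]$, the probabilities that the tuple lies in $R^d$ differ by $|\chi(R)|^d$, where $\chi(R)=H^{-1}\sum_{i\in R}s_i$. Hence $\tau_s(X)\le\sum_R|\chi(R)|^d$, summed over the $H$ initial segments of the order.

For uniformly random $s$, Hoeffding's inequality for sampling without replacement gives $\Pr[|\chi(R)|>H^{-1/4}]\le2e^{-\sqrt H/2}$. So, for each $X$, the average of $\tau_s(X)$ over $s$ is at most
$$H\big(H^{-d/4}+2e^{-\sqrt H/2}\big)\le2^{-d^2/5}\le T^{-2}.$$

A generalist's contribution to (1) varies by at most $\sigma$ with her top index. Thus $W_s(X)\le\bar W+\tau_s(X)$. Coupling round by round, the laws of the whole interaction are within total variation $\mathbb E_0\sum_t\tau_s(X_t)$. Consequently
$$\mathbb E_s\sum_t\tau_s(X_t)\le(1+T)\,\mathbb E_0\sum_t\tau_s(X_t).$$
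The right side averages to at most $2$. For some $s$, therefore, $R(T)\ge T4^{-d}/8-2$. ∎

### A.2 Proof of Theorem 2

Fix $0<q_1<q_2<q_3<1$ with $\omega(q_1)>0$. For small $\xi$, let $\theta(q)$ take the values $\theta_1>\theta_2>\theta_3>\theta_4=0$ on the four types
$$(0,q_1],\qquad(q_1,q_2+\xi],\qquad(q_2+\xi,q_3],\qquad(q_3,1].$$
Let $\phi(q,z)$ equal $-1$, $\theta(q)$ and $+1$ on the first, middle and last thirds of $[0,1]$, respectively. Put $f(q)=g(q)\theta(q)+\int_0^q\omega\theta$. At $\xi=0$,
$$f(q_{i+1})-f(q_i)=\theta_{i+1}(q_{i+1}-q_i)-g(q_i)(\theta_i-\theta_{i+1}),\qquad i=1,2.$$
Choose $\theta_2$ close enough to $\theta_3$ that $f(q_3)>f(q_2)$. Then choose $\theta_1>\theta_2$ so that $f(q_1)=f(q_3)$, and rescale so that $\theta_1\le1$. For small $\xi$,
$$f(q_3)-f(q_1)=(\theta_2-\theta_3)\int_{q_2}^{q_2+\xi}\omega .$$
This has the sign of $\xi$ and magnitude at least $c|\xi|$. Moreover, $f(0)$, $f(q_2+\xi)$ and $f(1)$ are all below $f^*=\max\{f(q_1),f(q_3)\}$ by at least $c$.

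Lemma B.1(a), applied to the single interval $[0,1]$, gives $W^*\ge f^*/3$. For any $X$, the step function $z_X$ is the allocation of a ladder. Let $Q(z)=\Pr[z_X(q)>z]$. Lemma B.1(b) gives $W(X)\le\int_{1/3}^{2/3}f(Q)-\int_0^{1/3}Q+\int_{2/3}^1Q$. Since $Q$ is nonincreasing,
$$W^*-W(X)\ge\int_{1/3}^{2/3}\big[f^*-f(Q(z))\big]dz+\tfrac13\Pr\big[\tfrac13<z_X(q)\le\tfrac23\big]. \tag{4}$$

Call $X$ *informative* if types 2 and 3 choose different incomes. They have identical preferences within each outer third. So, if $X$ is informative, either one of them chooses in $(1/3,2/3]$, or $Q\equiv q_2+\xi$ on the middle third. In both cases (4) is at least $c$.

Now compare $\xi=\pm T^{-1/3}$. The choice of each type does not depend on $\xi$. An uninformative round therefore contributes no Kullback–Leibler divergence, and an informative round contributes at most $CT^{-2/3}$.

If the total variation distance between the two interactions exceeds $1/2$, then Pinsker's inequality and the chain rule force at least $cT^{2/3}$ informative rounds in expectation. This proves the claim in that case.

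Otherwise, let $\ell(X)\in[0,1/3]$ be the length of the part of the middle third that is crossed by type 1 alone. By (4), the two regrets sum to at least
$$cT^{-1/3}\Big(\mathbb E_+\sum_t\ell(X_t)+\frac T3-\mathbb E_-\sum_t\ell(X_t)\Big)\ge\frac c6T^{2/3}.\qquad∎$$

## Appendix B: Missing proofs for Section 5

### B.1 Support lemmas

Write $\pi-\Delta$ for the ladder obtained by lowering every rank of $\pi$ by $\Delta$.

**Lemma B.1 (Ladders).**

*(a) Every ladder has nonnegative gap.*

*(b) If $z_\pi\le z_X$ on $(0,1]$, then $W(X)\le w(\pi)+\int_0^1(z_X-z_\pi)$. In particular, $W^*\le1$.*

*(c) For $\Delta\ge0$,*
$$\operatorname{gap}(\pi-\Delta)+\sum_hg(Q_h)\big[V(Q_h-\Delta,I_h)-V(Q_h,I_h)\big]\le\operatorname{gap}(\pi)+C\Delta .$$

*(d) Some plan has gap at most $(4L+1)\epsilon$.*

*Proof.* (a) Discard the intervals with $Q_h\le0$, and let $X$ be the menu with prices $V(Q_h,I_h)$. Then $z_\pi(q)$ is a best response for every $q>0$, and these responses yield welfare $w(\pi)$.

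To resolve ties we use Nisan's discounting argument (see Chawla et al., 2007). If $z$ is a best response to $(1-t)X$, adding the two optimality inequalities gives $X(z)\ge X(z_\pi(q))$. Utilities change by $O(t)$, so $W((1-t)X)\ge w(\pi)-O(t)$. Let $t\downarrow0$.

(b) Define $u_\pi(q)=\sum_h[V(q,I_h)-V(Q_h,I_h)]\mathbf 1\{q\le Q_h\}$. Take $0<q<q'\le1$ with no $Q_h$ strictly between them. Optimality and single crossing give
$$u_X(q)-u_X(q')\ge v(q,z_X(q'))-v(q',z_X(q'))\ge v(q,z_\pi(q'))-v(q',z_\pi(q'))=u_\pi(q)-u_\pi(q').$$
Also $u_X(1)\ge0=u_\pi(1)$. Thus $u_X-u_\pi$ is nonnegative and nonincreasing.

Since $\int_0^q(1-\omega)=g(q)\ge0$ for all $q$, integrating over level sets gives $\int(1-\omega)(u_X-u_\pi)\ge0$. Now use (1), the bound $|\phi|\le1$, and the identity $w(\pi)=\int[v(q,z_\pi(q))-(1-\omega)u_\pi]$.

(c) For $q\le q'$, suppressing the interval,
$$(gV+\Psi)(q')-(gV+\Psi)(q)=-g(q')[V(q)-V(q')]+[g(q')-g(q)]V(q)+\int_q^{q'}\omega V .$$
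The last two terms total at most $C|I|(q'-q)$. Sum over the intervals.

(d) Fix $X$, let $\mu=2L\epsilon$, and extend $z_X$ by zero beyond rank one. For $i\ge1$, let $b_i$ be $z_X(i\mu)$ rounded down to $\epsilon\mathbb Z$. Split $[b_{i+1},b_i]$ into at most $2L$ dyadic pieces, and give them the ranks $i\mu,i\mu-\epsilon,\dots$ from left to right.

The result is a plan with $z_X(q+2\mu)-\epsilon\le z_\pi(q)\le z_X(q)$. By (b), $W(X)\le w(\pi)+2\mu+\epsilon$. There are finitely many plans, so the claim follows. ∎

For fixed blocks, let $U(x)$ be the mean utility under the price vector $x$. It is convex, being an average of maxima of affine functions, and $-\mathbb E[Y\mid x]\in\partial U(x)$.

**Lemma B.2 (Consistency on a box).** *In the setting of Section 5.1, let $0\le\lambda\le\delta$, and let $p$ be the coordinatewise projection of any $x$ onto $\mathcal B_\lambda$. There is $d$ with $-d\in\partial U(p)$ and $d_h\in[l_h-\lambda,m_h+\lambda]$ for all $h$. Moreover, $d_h=l_h-\lambda$ if $x_h>p_h$, and $d_h=m_h+\lambda$ if $x_h<p_h$.*

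*Proof.* Define $d_h$ as stated when $x_h\ne p_h$. Otherwise take the point of $[l_h-\lambda,m_h+\lambda]$ nearest to $D_{B_h}(p_h)$. In every case $d_h\in[0,1]$, and
$$V(q,B_h)\ge p_h\ \text{ for }0<q<d_h,\qquad V(q,B_h)\le p_h\ \text{ for }d_h<q\le1 .$$
The separation of the windows makes $d_h$ nonincreasing. Hence crossing exactly the blocks with $q<d_h$ is a feasible choice, and it is optimal at $p$ for almost every $q$. The same choice remains feasible at any $x'$. This gives $U(x')\ge U(p)-\langle d,x'-p\rangle$. ∎

**Lemma B.3 (Layerwise estimates).** *With probability at least $1-\epsilon$, the following holds for every interval $Z$ with endpoints in $\epsilon\mathbb Z$, all $\alpha\le\alpha'$, and all $\sigma>0$ with $\alpha'+\sigma\le1$. Writing $o=V(\alpha-\sigma,Z)-V(\alpha'+\sigma,Z)$,*
$$\Big|\int_\alpha^{\alpha'}\omega(q)\big[\hat V(q,Z)-V(q,Z)\big]dq\Big|\le CL\epsilon\sqrt o+CL^2\epsilon^2/\sigma .$$

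*Proof.* For dyadic $I$, let $e(p)=\int_p^{|I|}(\hat D_I-D_I)$. Apply Hoeffding's inequality with a union bound over all $I$ and all pairs of grid prices. With probability at least $1-\epsilon$,
$$|e(p)-e(p')|\le C\epsilon\sqrt{L|p-p'|}\qquad\text{for all }I,p,p'. \tag{5}$$
Here rounding and the Riemann sum of the monotone function $D_I$ add at most $\min\{3\epsilon^2,|p-p'|\}$, which the right side absorbs.

For $q\in[0,1]$, let
$$f_q(p)=qp+\int_p^{|I|}D_I=qp+\int_0^1(V(q',I)-p)_+\,dq'.$$
Its minimum is $\Phi_I(q):=\int_0^qV(q',I)dq'$, attained at $p=V(q,I)$. By definition, $\hat\Phi_I(q)=\min(f_q+e)$.

Let $K=[V(\alpha'+\sigma,I),V(\alpha-\sigma,I)]$, let $o_I$ be its length, and fix $p_0\in K$. Take $q\in[\alpha,\alpha']\cap[0,1]$, so that $V(q,I)\in K$. The derivative $q-D_I(p)$ of $f_q$ is at least $\sigma$ to the right of $K$ and at most $-\sigma$ to its left. So at distance $t$ from $K$, (5) gives
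$$f_q(p)+e(p)\ge\Phi_I(q)+e(p_0)+\sigma t-C\epsilon\sqrt{Lo_I}-C\epsilon\sqrt{Lt}.$$
Minimize over $t$ for a lower bound on $\hat\Phi_I(q)$, and evaluate at $p=V(q,I)$ for an upper bound. This yields
$$|\hat\Phi_I(q)-\Phi_I(q)-e(p_0)|\le C\epsilon\sqrt{Lo_I}+CL\epsilon^2/\sigma .$$
Since $\omega$ is monotone and bounded, integration by parts gives the same bound, up to a constant, for $|\int_\alpha^{\alpha'}\omega\,(\hat\Phi_I-\Phi_I)'|$. Sum over the at most $2L$ pieces of $Z$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Proposition 1

Condition on the start of phase $s$. Write $y$ for its centre, and let $\rho_s=\operatorname{dist}(y,\mathcal B_{\lambda-\kappa})\le2$. For $\nu=(\nu^+,\nu^-)\ge0$, define the convex functions
$$G(\nu)=U(y+\nu^+-\nu^-)+\sum_h\big[(m_h+\lambda)\nu_h^+-(l_h-\lambda)\nu_h^-\big],$$
$$\Gamma(x)=U(x)+\sum_h\max\big\{(m_h+\lambda)(x_h-y_h),\,(l_h-\lambda)(x_h-y_h)\big\}.$$
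For $x=y+\nu^+-\nu^-$ we have $G(\nu)\ge\Gamma(x)$, with equality when $\nu^\pm$ are the positive and negative parts of $x-y$.

By Lemma B.2, zero is a subgradient of $\Gamma$ at the projection of $y$ onto $\mathcal B_\lambda$. Hence $G^*:=\min G=\min\Gamma$ is attained at some $\nu^*$ with $\|\nu^*\|_1\le\rho_s$.

**Growth.** We claim that, for $x=y+\nu^+-\nu^-$,
$$G(\nu)-G^*\ge\kappa\operatorname{dist}(x,\mathcal B_{\lambda+\kappa}),\qquad G(\nu)-G^*\ge\kappa(\|\nu\|_1-\rho_s). \tag{6}$$

For the first bound, project $x$ onto $\mathcal B_{\lambda+\kappa}$, and take $p,d$ from Lemma B.2. The $h$th summand of $\Gamma$ has slopes in $[l_h-\lambda,m_h+\lambda]$. The number $d_h$ lies $\kappa$ below this range if $x_h>p_h$, and $\kappa$ above it if $x_h<p_h$. Together with $U(x)\ge U(p)-\langle d,x-p\rangle$, this gives $\Gamma(x)\ge\Gamma(p)+\kappa\|x-p\|_1$.

For the second, project $y$ onto $\mathcal B_{\lambda-\kappa}$, and take the corresponding $p,d$. Then
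$$G(\nu)\ge U(p)+\langle d,p-y\rangle+\kappa\|\nu\|_1,\qquad G^*\le\Gamma(p)=U(p)+\langle d,p-y\rangle+\kappa\rho_s .$$

**Optimization error.** Write the update as $\nu_{t+1,i}=\nu_{t,i}(1+\eta\gamma_{t,i})$, where $i$ ranges over the $2k$ coordinates. Then $|\gamma_{t,i}|\le2$, and the conditional mean of $-\gamma_t$ is a subgradient of $G$ at $\nu_t$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\eta\sum_t\gamma_{t,i}\le\log\frac{\nu_{n+1,i}}\beta+4\eta^2n,\qquad \eta\sum_t\nu_{t,i}\gamma_{t,i}=\nu_{n+1,i}-\beta . \tag{7}$$
Multiply the first relation by $\nu_i^*$ and subtract the second. Using $\nu_i^*\log(\nu_{n+1,i}/\nu_i^*)\le\nu_{n+1,i}$ and $\nu_i^*\le2$, we obtain
$$\eta\sum_t\langle\nu^*-\nu_t,\gamma_t\rangle\le\rho_s\big(\log(2/\beta)+4\eta^2n\big)+2k\beta .$$
By convexity and the choice of $\eta$ and $n$,
$$\frac1{\kappa n}\sum_t\mathbb E[G(\nu_t)-G^*]\le\rho_s/2+k\beta .$$
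Distance to a box is convex. Clipping increases neither the distance to $\mathcal B_{\lambda+\kappa}$ nor the distance to $y$. So (6) implies
$$\mathbb E\rho_{s+1}\le\rho_s/2+k\beta,\qquad \frac1n\sum_t\mathbb E\|\nu_t\|_1\le2\rho_s+k\beta\le5 . \tag{8}$$
Iterating gives $\mathbb E\rho_s\le2^{1-s}\rho+2k\beta$. For $s=8L+1$ this is at most $4\epsilon^7$, which is the claim about the output. The duration is $8Ln=\Theta(L^4/\delta^2)$.

**Welfare.** By (8), $\mathbb E\nu_{n+1,i}\le2\mathbb E\nu_{n,i}\le10n\le4/\beta$. Jensen's inequality in (7) then gives $\frac1n\sum_t\mathbb E\gamma_{t,i}\le\kappa$. Thus the expected average of $Y_h$ in each phase lies in $[l_h-\delta,m_h+\delta]$.

Now let $y$ denote the original starting vector. In each phase the centre moves by at most the average of $\|\nu_t\|_1$. Summing (8) over phases shows that the expected average of $\|x_t-y\|_1$ is at most $4\rho+40Lk\beta\le4\rho+C\delta$.

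Worker $q$ can always cross exactly the blocks with $q\le l_h$. Therefore
$$W(x)\ge\sum_h\Big[\big(\mathbb E[Y_h\mid x]-\Omega(l_h)\big)x_h+\Psi(l_h,B_h)\Big].$$
Replacing the factors $x_h$ by $y_h$ costs at most $\|x-y\|_1$. Average over rounds and use $\sum_h|y_h|\le1$. ∎

### B.3 Proof of Theorem 3

Fix the start of an epoch and any plan $\pi$. Let $\zeta$ be the sum, over stored nodes, of the distance from the stored price to the correct range. Let $\zeta_h$ be the contribution of the nodes with interval $I_h$.

Let $j_h$ be the least $j$ for which $(I_h,j,a_j(Q_h))$ is stored. Define the *charge* $r=\sum_hr_h$, where
$$r_h=\big[V(a_{j_h}(Q_h),I_h)-V(Q_h,I_h)\big]\mathbf 1\{j_h\ge1\}.$$
An epoch stores the nodes of its plan at all scales, so all these nodes with $j\ge j_h$ are stored. By (3), their windows move to smaller ranks as $j$ increases. Writing $P_{j,h}=P_j(I_h,Q_h)$, we get
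$$V(Q_h,I_h)-\zeta_h\le P_{0,h}\le V(Q_h-\epsilon,I_h)+r_h+\zeta_h,\qquad P_{j,h}\ge P_{0,h}-\zeta_h . \tag{9}$$
For $j<j_h$, the window at scale $j$ lies in $[a_{j_h}(Q_h),Q_h]$. Hence
$$|P_{j,h}-V(q,I_h)|\le r_h+\zeta_h\quad\text{for every }q\text{ in that window}. \tag{10}$$

#### B.3.1 The selected plan is nearly optimal

**Lemma B.4.** *The charges of the selected plans sum to at most $8L(L+1)$.*

*Proof.* Assign $r_h$ to the node $(I,j,a)=(I_h,j_h,a_{j_h}(Q_h))$, where $1\le j\le L$. It is at most $V(a,I)-V(\min\{a+2\Delta_j,1\},I)$.

The epoch newly stores one of the two children of this node at scale $j-1$, so each node is charged at most twice. For fixed $I$ and $j$, the above bounds sum over $a$ to at most $4|I|$. Finally, the dyadic intervals have total length $L+1$. ∎

Define $A(\pi)=\sum_h[g(Q_h)P_{0,h}+\Psi(Q_h,I_h)]$.

**Lemma B.5 (Optimism).** *On the event of Lemma B.3, the selected plan satisfies $A(\pi)\ge W^*-C(L^3\epsilon+r+\zeta)$.*

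*Proof.* First let $\pi$ be any plan, and put $\operatorname{gap}^-=\operatorname{gap}(\pi-\epsilon)$. For each cell let $S_{j,a}=\int_J\omega(q)V(q,Z)dq$. The ranges $[a_{j+1},a_j]$ with $1\le j<L$ tile $[a_L,a_1]$. Thus $\sum S_{j,a}=\sum_h\Psi(a_1(Q_h),I_h)$, and
$$\operatorname{Ind}(\pi)=A(\pi)+\sum_{j,a}(\hat S_{j,a}-S_{j,a})+O(\epsilon).$$

*Wide cells.* Apply Lemma B.3 to $J$ with $\sigma=\Delta_j/2$. By (3), the enlarged rank range lies in $[Q_h-5\Delta_j,Q_h-\epsilon]$ for every $I_h\subseteq Z$. Let $o_a$ be the resulting value of $o$.

We have $|g(a)-g(Q_h-\epsilon)|\le C\Delta_j$ and $\sum_ao_a\le2$. So parts (a) and (c) of Lemma B.1, applied to $\pi-\epsilon$, give
$$\sum_ag(a)o_a\le\operatorname{gap}^-+C\Delta_j .$$
By (2), $\sum_a1/g(a)\le CL/\Delta_j$, and there are at most $C\Delta_j/\epsilon$ wide cells at scale $j$. Cauchy–Schwarz bounds their total absolute error by
$$CL^{3/2}\epsilon\sqrt{1+\operatorname{gap}^-/\Delta_j}+CL^2\epsilon .$$
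The sum over $j$ is at most $CL^{3/2}\sqrt{\epsilon\operatorname{gap}^-}+CL^3\epsilon\le\frac12\operatorname{gap}^-+CL^3\epsilon$.

*Narrow cells.* Every $q\in J$ satisfies $q\le Q_h-\epsilon$. By (9) and $\int\omega\le1$, these cells overestimate by at most $r+\zeta$ in total.

Apart from a total of $\zeta$ over all cells, a narrow cell underestimates by at most
$$C\Delta_j\sum_{I_h\subseteq Z}\big[V(Q_h-5\Delta_j,I_h)-V(Q_h,I_h)\big].$$
Narrowness means $\Delta_j<g(a)\epsilon/\Delta_j$. By Lemma B.1(c), the sum at scale $j$ is therefore at most $C(\epsilon/\Delta_j)(\operatorname{gap}(\pi)+\Delta_j)$. The total underestimate is at most $C(\operatorname{gap}(\pi)+L\epsilon+\zeta)$.

*Combining the bounds.* Lemma B.1(c) gives $\operatorname{gap}^-\le\operatorname{gap}(\pi)+C\epsilon$, and (9) gives
$$w(\pi)-\zeta\le A(\pi)\le W^*-\operatorname{gap}^-+C(\epsilon+r+\zeta).$$
Hence every plan satisfies
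$$W^*-C\big(\operatorname{gap}(\pi)+L^3\epsilon+\zeta\big)\le\operatorname{Ind}(\pi)\le A(\pi)+\tfrac12\big(W^*-A(\pi)\big)+C(L^3\epsilon+r+\zeta).$$
Apply the left inequality to the plan of Lemma B.1(d). Apply the right inequality to the selected plan, whose index is at least as large, and rearrange. ∎

#### B.3.2 Runs lose little welfare

**Lemma B.6.** *Every run $(j,i)$ is a valid call to SEARCH. Given the past, its expected average welfare is at least $A(\pi)-C(\Delta_j+r+\zeta)$.*

*Proof.* Write $\Delta=\Delta_j$. A single block of rank $f$ has its window in $(f-2\Delta,f-\Delta/2]$. Merged blocks have windows in $[f,f+28\Delta]$ with $f\in F$. So the windows are ordered and separated by at least $\Delta/2=2\delta$. The discarded blocks form a suffix, and their intervals have $Q_h\le32\Delta$. The call is therefore valid.

Consider a member of a merged block. If $f<Q_h\le f+16\Delta$, its scale-$0$ window lies in the window of the block. If $f+16\Delta<Q_h<f+32\Delta$, its scale-$(j+3)$ window lies in $(Q_h-16\Delta,Q_h-4\Delta]$, and hence also in the window of the block. By (10) and the additivity of $V$, the starting vector is within $r+\zeta$ of $\mathcal B_0$.

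Apply Proposition 1. Each window has length at most $28\Delta$, and its left end is within $32\Delta$ of the ranks of its members. Replacing left ends by these ranks costs $C\Delta$. Replacing the starting prices by the $P_{0,h}$ costs at most $\zeta$, by (9). Restoring the discarded terms costs another $C\Delta$. ∎

#### B.3.3 Completing the proof

**Regret.** An unstored node has $a>0$, so its single block is never discarded. For that block, the constraint of $\mathcal B_\delta$ is exactly the correct range of the node. There are at most $T$ runs, so Proposition 1 gives $\mathbb E\zeta\le4T\epsilon^7\le C\epsilon$ in every epoch.

The runs at scale $j$ together last $\Theta(2^{-j}L^4\epsilon^{-2})$ rounds. So an epoch has a deterministic length $N=\Theta(L^4\epsilon^{-2})$, and the time average of $\Delta_j$ over it is $O(L\epsilon)$.

On the event of Lemma B.3, Lemmas B.5 and B.6 bound the conditional regret of an epoch by
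$$CN(L^3\epsilon+r+\zeta).$$
Off that event, which has probability at most $\epsilon$, Proposition 1 with $\rho\le2$ still bounds it by $CN$.

Layerwise exploration lasts $2(L+1)\epsilon^{-2}$ rounds, and fewer than $N$ rounds remain at the end. Each of these rounds has regret at most $4$. Summing and using Lemma B.4,
$$R(T)\le C\big(TL^3\epsilon+L^6\epsilon^{-2}\big)\le CT^{2/3}\log^4T .$$

**Computation.** Each $\hat\Phi_I$ is a minimum of $O(\epsilon^{-2})$ linear functions. Its integrals against $\omega$ thus reduce to polynomially many evaluations of $\Omega$.

To maximize the index, place the ranks $\epsilon\mathbb Z\cap[0,2)$ at the leaves of a binary tree. A plan assigns to each vertex an income interval, possibly empty, which its two children split in order of decreasing rank. The interval of the root starts at zero. A leaf in $(0,1]$ receives one dyadic interval or nothing, and the other leaves receive nothing.

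The price terms and the narrow cells are additive over leaves. A wide cell depends only on the endpoints of the interval at one vertex. Dynamic programming over vertices, endpoints and split points therefore maximizes the index in $O(\epsilon^{-4})$ steps per epoch. ∎
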